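# On the Utility Cost of Converting $f$-Divergence Privacy into Information Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Tay showed that a privacy budget $\eta$ measured in total variation (TV) distance, Kullback-Leibler (KL) divergence or $\chi^2$-divergence implies $(\epsilon,\delta)$-information privacy, with $\delta=O(\eta)$ for fixed $\epsilon$. We ask how much utility must be given up to obtain a smaller $\delta$. The private variable takes $k<\infty$ values and is not observed by the sanitizer, $\epsilon\le1$, and the cost is the worst-case loss of mutual information utility. For every prior, we determine the cost of reaching $\delta=0$ within a universal additive constant. For the uniform prior and fixed $\eta$ and $\epsilon$, this cost is $\frac12\log k+O(1)$ under $\chi^2$-divergence and $(1-o(1))\log k$ under the other two metrics. For the uniform prior, fixed $\epsilon$ and $\eta\le1$, large $\lambda$ and sufficiently large $k$, reaching $\delta=\eta/\lambda$ costs $\log\lambda+O(1)$, $\Theta(\lambda)$ and $\Theta(\log k)$ under $\chi^2$, KL and TV, respectively. The upper bounds are attained by releasing a short list that contains the original output. The lower bounds hold for all sanitizers.

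**Index Terms.** Inference privacy, information privacy, $f$-divergence, privacy-utility trade-off, discrepancy.

## I. Introduction

A data owner who releases a sanitized version $Y$ of raw data $X$ wants $Y$ to say little about a private variable $S$. It is convenient to enforce this by bounding an $f$-divergence between the joint distribution of $(S,Y)$ and the product of its marginals. Such a bound is only an average. Information privacy (IP) [2] requires instead that every posterior probability of $S$ lie within a factor $e^{\epsilon}$ of the prior. Its probabilistic version, $(\epsilon,\delta)$-IP [3], lets this requirement fail with probability $\delta$.

Wang and Tay [1, Theorem 1] connected the two kinds of guarantee. For fixed $\epsilon$, a budget $\eta$ in TV distance, KL divergence or $\chi^2$-divergence gives $(\epsilon,\delta)$-IP with $\delta=O(\eta)$. They left the study of utility open.

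Two questions arise from their theorem. The failure probability is proportional to the budget, whereas one would like it to be negligible. How much must the sanitizer be degraded to achieve that? Also, the three metrics give the same order of $\delta$, although $\chi^2$-divergence is argued in [1] to be the strongest. What does its strength buy? We show that the answer to the first question also answers the second.

### A. Privacy Conversions

Conversions between privacy notions usually leave the mechanism unchanged, as in [1] and [4]. An exception is [5], where approximate differential privacy (DP) is turned into pure DP by post-processing, when $\delta$ is very small in terms of the output space. For a given source, sanitizers with pointwise guarantees have been designed by vertex enumeration [6], by merging symbols [7], and by local approximation [8]. These works do not compare the resulting utility with what an average budget allows.

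To our knowledge, earlier work yields two general bounds on the cost of improving $\delta$. The first comes from the extreme point argument of Rassouli and Gündüz [9], which gives perfect privacy at a loss of at most $\log k$ nats, where $k$ is the number of private values. It makes no use of the budget.

The second comes from hiding the output among $L-1$ independent dummies, as in the convex-split lemma [10] and the tupling mechanism [11]. This divides the $\chi^2$ budget by $L$, so [1, Theorem 1] gives a loss of at most $\log(1+\eta/(\delta\epsilon^2))+O(1)$ nats. This bound diverges as $\delta\to0$. We know of no earlier lower bound on the cost.

Our construction for $\delta=0$ chooses the dummies jointly so that their effects on the posterior cancel. It uses the partial coloring method [12] in the form proved by Lovett and Meka [13]. Sparsifying a convex combination by repeated coloring is an idea from [14]–[16], and Lemma 5 is a variant of those arguments. Since our lists may be weighted, we do not need the recently proved Komlós conjecture (see [17]).

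### B. Contributions

All results concern the three metrics above, a finite private alphabet, a known joint distribution and $0<\epsilon\le1$.

- For every prior, we find the budget at which a list of $L\ge2$ candidates can always achieve $(\epsilon,\delta)$-IP, up to universal constant factors in the budget, in $L$ and in $\delta$ (Theorem 1). We also show that the factor $k$ in [1, Corollary 1] persists for lists under the uniform prior (Proposition 1).
- For every prior, we determine the worst-case cost of pure $\epsilon$-IP within a universal additive constant (Theorem 2). The same formula holds for pure DP.
- For the uniform prior, we bound the cost of $(\epsilon,\delta)$-IP from both sides (Theorem 3). Under $\chi^2$-divergence, it equals the logarithm of $\max\{1,\min\{k,\sqrt{\eta k}/\epsilon,\eta/(\delta\epsilon^2)\}\}$ within a universal additive constant whenever $\delta\log k\le1$.

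The following table gives the cost in nats for the uniform prior, with $\epsilon$ and $\eta\le1$ fixed, $\lambda$ large and $k\to\infty$. The constants depend on $\epsilon$, and in the last column also on $\eta$.

| Metric | Cost of $\delta=\eta/\lambda$ | Cost of $\delta=0$ |
|---|---|---|
| TV | $\Theta(\log k)$ | $\log k+O(1)$ |
| KL | $\Theta(\lambda)$ | $\log k-\log\log k+O(1)$ |
| $\chi^2$ | $\log\lambda+O(1)$ | $\frac12\log k+O(1)$ |

Section II fixes the model. Section III determines the list size, Section IV determines the utility cost, and Section V concludes. The longer proofs are in the appendices. We have not optimized the numerical constants.

*Notations:* We write $[n]=\{1,\dots,n\}$, $u_+=\max\{u,0\}$ and $\psi(u)=\min\{|u|,u^2\}$. Logarithms are natural, and $I(\cdot\,;\cdot)$ is mutual information. Random elements take values in standard Borel spaces, and statements about outputs hold almost surely.

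## II. Probabilistic Information Privacy and List Releases

The private variable $S$ takes values in $[k]$, $k\ge2$, with prior $0<p_1\le\dots\le p_k$. It is jointly distributed with raw data $X$ and a utility variable $U$. A *sanitizer* of $X$ is the output $Y$ of a channel with input $X$, so that $(S,U)-X-Y$ is a Markov chain. Let
$$d_Y(s,y)=\frac{p_{S\mid Y}(s\mid y)}{p_s},\qquad v_s(y)=d_Y(s,y)-1 .$$
Then $-1\le v_s\le1/p_s$ and $\mathbb E[v_s(Y)]=0$. If $Z$ is generated from $Y$ by a further channel, then
$$d_Z(s,Z)=\mathbb E[d_Y(s,Y)\mid Z].\tag{1}$$

### A. Privacy Notions

**Definition 1** ([1]–[3]). Fix $\epsilon\in(0,1]$. A pair $(s,y)$ is a *breach* if $d_Y(s,y)\notin[e^{-\epsilon},e^{\epsilon}]$. We say that $Y$ achieves

- $(\epsilon,\delta)$-IP if $(S,Y)$ is a breach with probability at most $\delta$;
- strong $(\epsilon,\delta)$-IP if, with probability at least $1-\delta$, no pair $(s,Y)$ is a breach;
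- $\epsilon$-IP if it achieves strong $(\epsilon,0)$-IP.

When $\delta=0$, we read $(\epsilon,\delta)$-IP as $\epsilon$-IP. Since $\epsilon\le1$, a breach implies $|d_Y(s,y)-1|>5\epsilon/8$, and $e^\epsilon-1<2\epsilon$.

The $f$-divergence privacy metrics of [1] can be written as
$$I_f(S;Y)=\sum_{s}p_s\,\mathbb E[F(v_s(Y))],$$
where $F(u)=|u|$ for TV, $F(u)=(1+u)\log(1+u)-u$ for KL, and $F(u)=u^2$ for $\chi^2$.

In each case, $F(u)/u$ is non-decreasing and $F(u)/u^2$ is non-increasing on $(0,\infty)$. Moreover,
$$F(u)\le F(-u)\le3F(u),\qquad 0\le u\le1 .$$
For KL, these facts follow from convexity and the identity $F(u)=u^2\int_0^1\frac{1-t}{1+tu}\,dt$. Consequently, for $x\ge0$ and $t>0$,
$$\min\{x,x^2\}F(t)\le F(xt)\le\max\{x,x^2\}F(t),\tag{2}$$
and therefore
$$\sum_sp_s\,\mathbb E[\psi(v_s(Y)/t)]\le I_f(S;Y)/F(t).\tag{3}$$

### B. List Releases

**Definition 2.** An *$L$-list release* of $Y$ is the output $Z$ of a channel with input $Y$ such that $Z$ determines a list of at most $L$ values that contains $Y$ almost surely.

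A list release preserves all utilities at once.

**Lemma 1.** If $Z$ is an $L$-list release of $Y$, then $I(U;Z)\ge I(U;Y)-\log L$ for every $U$.

*Proof.* We have $I(U;Y)\le I(U;Z)+I(U;Y\mid Z)$. Given $Z$, the variable $Y$ takes at most $L$ values, so the last term is at most $\log L$. ∎

Similarly, applying a decision rule to a uniformly chosen entry of the list retains at least a fraction $1/L$ of any non-negative expected reward.

## III. From $f$-Divergence Privacy to Probabilistic IP with Lists

In this section, we give two list constructions and show that the better of the two is optimal up to constants for every prior.

### A. Two Constructions

The first construction uses independent dummies.

**Lemma 2.** If $I_f(S;Y)\le\eta$, then $Y$ has an $L$-list release under which a breach has probability at most $24L\eta/F(L\epsilon)$.

*Proof.* See Appendix A. ∎

If $Y$ is discrete and has a breach, independent dummies cannot give $\epsilon$-IP, because all entries of the list may coincide. The second construction removes breaches entirely.

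**Lemma 3.** Let $L\ge2$, and let $A,T\subset[k]$ satisfy $|A|\le L/256$ and
$$\sum_{s\in T}\mathbb E\big[\psi\big(v_s(Y)/(L\epsilon)\big)\big]\le2^{-20}.$$
Then $Y$ has an $L$-list release with no breach at any $s\in A\cup T$.

*Proof.* See Appendix B. ∎

The set $A$ is meant for the rarest private values, about which an average budget says little. No assumption is made on their leakage.

### B. The Optimal List Size

Let $P_i=p_1+\dots+p_i$ for $0\le i\le k$, and let $P_i=\infty$ for $i>k$. Define
$$j(\delta)=\max\{i:P_i\le\delta\},\qquad w(n,\delta)=P_{j(\delta)+n+1}.$$
Thus $w(n,\delta)$ is obtained by collecting the rarest values until their mass exceeds $\delta$, and then adding the next $n$ values.

**Theorem 1.** Let $L\ge2$, $0<\epsilon\le1$ and $0\le\delta<1$. The following hold for every prior and each of the three metrics.

(a) Every $Y$ with
$$I_f(S;Y)\le2^{-21}\,w(\lfloor L/256\rfloor,\delta)\,\frac{F(L\epsilon)}{L}$$
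has an $L$-list release that achieves $(\epsilon,\delta)$-IP.

(b) If $w(2L,6\delta)<\infty$, there is a $Y$ with
$$I_f(S;Y)\le6\,w(2L,6\delta)\,\frac{F(L\epsilon)}{L}$$
for which no $L$-list release achieves $(\epsilon,\delta)$-IP. Moreover, no $L$-list release of this $Y$ achieves strong $(\epsilon,\delta')$-IP for any $\delta'<1$.

*Proof.* For (a), let $r=\lfloor L/256\rfloor$ and $j=j(\delta)$, and put
$$A=\{s\in[k]:j<s\le j+r\},\qquad T=\{s\in[k]:s>j+r\}.$$
The values outside $A\cup T$ have total probability $P_j\le\delta$, and there are none if $\delta=0$. It therefore suffices to verify the hypothesis of Lemma 3, or to apply Lemma 2.

If $T$ is empty, Lemma 3 applies. Otherwise $w(r,\delta)\le\delta+Lp_{j+r+1}$, so
$$I_f(S;Y)\le2^{-20}\max\{\delta/L,\;p_{j+r+1}\}\,F(L\epsilon).$$
If the maximum is the first term, then $\delta>0$ and Lemma 2 gives the claim. If it is the second, (3) with $t=L\epsilon$ verifies the hypothesis of Lemma 3.

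Part (b) is proved in Appendix C. ∎

For the uniform prior, the two bounds take the same form.

**Corollary 1.** Let the prior be uniform, $2\le L\le k/5$ and $\delta\le1/12$. The supremum of the budgets $\eta$ such that every $Y$ with $I_f(S;Y)\le\eta$ has an $L$-list release achieving $(\epsilon,\delta)$-IP is
$$\Theta\left(\Big(\frac{\delta}{L}+\frac1k\Big)F(L\epsilon)\right).$$
For strong $(\epsilon,\delta)$-IP it is $\Theta(F(L\epsilon)/k)$, for every $\delta<1$. The implied constants are universal.

*Proof.* Whenever it is finite, $w(n,\delta)=(\lfloor\delta k\rfloor+n+1)/k$. Hence $w(\lfloor L/256\rfloor,\delta)\ge(\delta+L/k)/257$, and in the stated range $w(2L,6\delta)\le6(\delta+L/k)$. Apply Theorem 1. For strong IP, apply it with $\delta=0$. ∎

For $\chi^2$-divergence, the threshold has order $L\delta\epsilon^2+L^2\epsilon^2/k$. The first term is the condition of [1, Theorem 1] relaxed by a factor $L$. The second grows quadratically in $L$ and does not involve $\delta$. It comes from cancellation among the entries of the list.

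### C. Strong $f$-Divergence Privacy

In [1], $Y$ satisfies *strong $\eta$ $f$-divergence privacy* if $D_f(p_Y\,\|\,p_{Y\mid S=s})\le\eta$ for all $s$. By [1, Corollary 1], this implies strong $(\epsilon,O(k\eta))$-IP for fixed $\epsilon$. Lists remove the failure probability, but not the factor $k$.

**Proposition 1.** Let $G(u)=|u|$ for TV and $G=\psi$ for KL and $\chi^2$. Let $L\ge2$.

(a) For every prior, if $Y$ satisfies strong $\eta$ $f$-divergence privacy with $\eta\le2^{-22}G(L\epsilon)/k$, then $Y$ has an $L$-list release that achieves $\epsilon$-IP.

(b) For the uniform prior and $k\ge5L$, there is a $Y$ that satisfies strong $\eta$ $f$-divergence privacy with $\eta=100\,G(L\epsilon)/k$ and for which no $L$-list release achieves strong $(\epsilon,\delta)$-IP for any $\delta<1$.

*Proof.* See Appendix D. ∎

## IV. The Utility Cost

A designer may discard $Y$ and build a new sanitizer from $X$, which need not be a list. We now show that this does not help in the worst case.

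**Definition 3.** For a given prior, the *utility cost* $\Delta_f(\eta,\epsilon,\delta)$ is the infimum of all $\Delta\ge0$ with the following property. For every $(S,U,X)$ with that prior and every sanitizer $Y$ of $X$ with $I_f(S;Y)\le\eta$, some sanitizer $Z$ of $X$ achieves $(\epsilon,\delta)$-IP and satisfies $I(U;Z)\ge I(U;Y)-\Delta$.

### A. Pure Information Privacy

**Theorem 2.** Let $0<\epsilon\le1$ and $\eta>0$. Let $N$ be the largest $n\in[k]$ with
$$p_nF(n\epsilon)\le\eta,$$
and let $N=1$ if there is none. For every prior and each of the three metrics,
$$\log N-4\le\Delta_f(\eta,\epsilon,0)\le\log N+15 .$$
If $Z$ is required only to achieve strong $(\epsilon,\delta)$-IP, the cost is still at least $(1-\delta)\log N-4$.

*Proof.* Let $L=2^{21}N$, $A=[N]$ and $T=[k]\setminus A$. If $T$ is non-empty, then (2) and the maximality of $N$ give
$$p_{N+1}F(L\epsilon)\ge2^{20}p_{N+1}F((N+1)\epsilon)>2^{20}\eta .$$
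By (3), Lemma 3 applies. Lemma 1 then bounds the cost by $\log L\le\log N+15$. The lower bounds are proved in Appendix E. ∎

For the uniform prior, $N$ is the integer part of $F^{-1}(\eta k)/\epsilon$, truncated to $[1,k]$, where $F^{-1}$ is the inverse on $[0,\infty)$. This gives the last column of the table. Thus a fixed $\chi^2$ budget halves the $\log k$ cost of [9], whereas a fixed KL or TV budget leaves its leading term unchanged.

**Remark 1.** As in [1], call any two private values neighbors. Then $(\epsilon/2)$-IP implies $\epsilon$-DP, which in turn implies $\epsilon$-IP. Halving $\epsilon$ increases $N$ by a factor of at most $3$. The cost of pure $\epsilon$-DP is therefore also $\log N+O(1)$.

### B. Probabilistic Information Privacy

For the uniform prior, let $N_\delta(\eta)$ be the largest $n\in[k]$ with
$$\Big(\frac\delta n+\frac1k\Big)F(n\epsilon)\le\eta,$$
and let $N_\delta(\eta)=1$ if there is none. The left-hand side is non-decreasing in $n$.

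**Theorem 3.** Let the prior be uniform, $0<\epsilon\le1$, $0<\delta<1$ and $\eta>0$.

(a) For each of the three metrics, $\Delta_f(\eta,\epsilon,\delta)\le\log N_\delta(2^{21}\eta)+6$.

(b) For each of the three metrics and every $\theta$ with $2\delta\le\theta\le1/5$,
$$\Delta_f(\eta,\epsilon,\delta)\ge(1-5\theta)\log N_\delta(\theta^3\eta/4)-3 .$$

(c) For $\chi^2$-divergence,
$$(1-6\delta)\log N_*-16\le\Delta_{\chi^2}(\eta,\epsilon,\delta)\le\log N_*+21,$$
where
$$N_*=\max\left\{1,\ \min\Big\{k,\ \frac{\sqrt{\eta k}}{\epsilon},\ \frac{\eta}{\delta\epsilon^2}\Big\}\right\}.$$

*Proof.* Let $N=N_\delta(2^{21}\eta)$. If $N=k$, use Lemma 3 with $A=[k]$ and $L=256k$. Otherwise $L=N+1$ satisfies
$$\eta<2^{-20}\max\{\delta/L,\,1/k\}\,F(L\epsilon).$$
Then either Lemma 2 applies, or Lemma 3 applies with $A=\emptyset$ and $T=[k]$. In every case $L\le256N$, so Lemma 1 proves (a).

For $\chi^2$-divergence, $N_\delta(2^{21}\eta)\le2^{21}N_*$, which gives the upper bound in (c). The lower bounds are proved in Appendix F. ∎

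Part (c) describes how far [1, Theorem 1(c)] can be improved. Suppose that $1/k\le\eta/\epsilon^2\le k$, and consider values of $\delta$ with $\delta\log k\le1$. The guarantee $\delta=2\eta/\epsilon^2$ is free by [1]. Reducing $\delta$ by a further factor $\lambda$ costs $\log\lambda+O(1)$ nats, until $\delta$ reaches $\sqrt{\eta/k}/\epsilon$. From there, $\delta$ can be taken to zero for only $O(1)$ additional nats.

The other two metrics behave differently.

**Corollary 2.** Fix $\epsilon\in(0,1]$. There is a $\lambda_0$ such that the following holds for $0<\eta\le1$, $\lambda\ge\lambda_0$ and $\delta=\eta/\lambda$. For the uniform prior and all sufficiently large $k$,
$$\Delta_{\chi^2}=\log\lambda+O(1),\qquad\Delta_{\mathrm{KL}}=\Theta(\lambda),\qquad\Delta_{\mathrm{TV}}=\Theta(\log k),$$
with implied constants that depend only on $\epsilon$.

*Proof.* For large $k$ we have $N_*=\lambda/\epsilon^2$. Since $\delta\le1/\lambda$, the product $\delta\log N_*$ is bounded, and Theorem 3(c) gives the first claim.

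For the other two, use parts (a) and (b) with $\theta=1/10$. For a constant $c>0$, the condition that defines $N_\delta(c\eta)$ is
$$\frac{F(n\epsilon)}{n}+\frac{F(n\epsilon)}{k\delta}\le c\lambda .$$
For KL, $F(n\epsilon)/n=\epsilon\log n+O(1)$. Hence $\log N_\delta(c\eta)=\Theta(\lambda)$ when $\lambda$ is large and $k$ is sufficiently large.

For TV, $F(n\epsilon)/n=\epsilon\le c\lambda/2$ once $\lambda\ge2/c$. Hence $\min\{k,\lfloor c\eta k/2\rfloor\}\le N_\delta(c\eta)\le k$. ∎

## V. Conclusion

We have measured the utility that must be spent to go beyond the conversions of [1]. For a finite private alphabet and $\epsilon\le1$, the worst-case cost of pure IP is determined within an additive constant for every prior. For the uniform prior, the same is true of probabilistic IP under a $\chi^2$ budget when $\delta\log k\le1$. The three metrics give the same order of $\delta$ at no cost, but further improvement has a logarithmic, linear or unbounded price. This gives an operational reason to prefer $\chi^2$-divergence.

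For KL and TV with $\delta>0$, our bounds do not determine the cost within an additive constant. That question remains open, as do the range $\epsilon>1$ and divergences that grow faster than $\chi^2$.

## Appendix A: Proof of Lemma 2

Let $Z=(Y_1,\dots,Y_L)$, where $Y$ occupies a uniformly random position and the other entries are independent draws from $p_Y$. Then $Z\sim p_Y^{\otimes L}$ and
$$d_Z(s,Z)=1+\epsilon W_s,\qquad W_s=\sum_{i=1}^L\xi_i,\qquad\xi_i=\frac{v_s(Y_i)}{L\epsilon}.$$
A breach implies $|W_s|>1/2$, in which case $d_Z(s,Z)\le3|W_s|$. Hence
$$\mathbb P(\text{breach})\le3\sum_sp_s\,\mathbb E\big[|W_s|\,\mathbf 1\{|W_s|>1/2\}\big].$$

Since $\mathbb E\xi_i=0$, we can write $W_s=W'+W''$, where $W'$ and $W''$ are the centered sums of $\xi_i\mathbf 1\{|\xi_i|\le1\}$ and $\xi_i\mathbf 1\{|\xi_i|>1\}$, respectively. Suppose that $|W_s|>1/2$. If $|W'|\ge|W''|$, then $|W'|>1/4$ and $|W_s|\le2|W'|\le8W'^2$. Otherwise $|W_s|\le2|W''|$.

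The expectation above is therefore at most
$$8L\,\mathbb E[\xi_1^2\mathbf 1\{|\xi_1|\le1\}]+4L\,\mathbb E[|\xi_1|\mathbf 1\{|\xi_1|>1\}]\le8L\,\mathbb E[\psi(\xi_1)].$$
The claim follows from (3) with $t=L\epsilon$. ∎

## Appendix B: Proof of Lemma 3

We use the following partial coloring lemma. It is [13, Theorem 4] started at the origin, with the approximation parameter sent to zero by compactness.

**Lemma 4** (Lovett and Meka). Let $b_1,\dots,b_M\in\mathbb R^m$ and $c_1,\dots,c_M\ge0$ satisfy $\sum_ie^{-c_i^2/16}\le m/16$. Then there is an $x\in[-1,1]^m$ such that $|\langle b_i,x\rangle|\le c_i\|b_i\|_2$ for all $i$, and at least $m/2$ coordinates of $x$ equal $\pm1$.

From it we derive a decomposition into sparse distributions.

**Lemma 5.** Let $\mu$ be a distribution on a finite set. Let $a$ and $v$ be functions on this set with values in $\mathbb R^r$ and $\mathbb R^{k'}$, respectively, with $\mathbb E_\mu v=0$. Put $R=\mathbb E_\mu\|v\|_2$. If $L\ge\max\{2,256r\}$, then $\mu$ is a finite mixture of distributions $\nu$ satisfying
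$$|\operatorname{supp}\nu|\le L,\qquad\mathbb E_\nu a=\mathbb E_\mu a,\qquad\|\mathbb E_\nu v\|_\infty\le256R/L.\tag{4}$$

*Proof.* Suppose first that $L<256$, so that $r=0$. The distributions with $\mathbb E_\nu\|v\|_2=R$ form a polytope that contains $\mu$. Each vertex has at most two support points and satisfies $\|\mathbb E_\nu v\|_\infty\le R$. This proves the claim in this case.

Now let $L\ge256$, so that $L\ge64(r+3)$. The distributions satisfying (4) form a compact set. By the separation theorem, it suffices to find, for each real function $g$, a member $\nu$ of this set with $\mathbb E_\nu g=\mathbb E_\mu g$.

We start from $\nu=\mu$ and reduce its support repeatedly. Throughout, we preserve the expectations of the $r+3$ functions
$$h\in\{1,\ \|v\|_2,\ g,\ a_1,\dots,a_r\}.$$
Suppose that the current support has size $n>L$. Let $J$ consist of the $m=\lceil n/2\rceil$ support points with the smallest values of $\nu(y)\|v(y)\|_2$. These values sum to $R$ over the whole support, so each one in $J$ is at most $2R/n$.

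Apply Lemma 4 in $\mathbb R^J$ to two families of vectors.

- For each of the functions $h$, take $(\nu(y)h(y))_{y\in J}$ with threshold $0$. These contribute $r+3\le n/64\le m/32$ to the sum in Lemma 4.
- For each coordinate $s$ of $v$, take $b_s=(\nu(y)v_s(y))_{y\in J}$, omitting zero vectors, with threshold $c_s=32R/(n\|b_s\|_2)$. Since $e^{-c^2/16}\le8/c^2$ and $\sum_s\|b_s\|_2^2\le m(2R/n)^2$, these contribute at most $m/32$.

Let $x$ be the resulting vector, extended by zero outside $J$. After replacing $x$ by $-x$ if necessary, at least $m/4\ge n/8$ of its coordinates equal $-1$. Then $\nu'(y)=\nu(y)(1+x_y)$ is a distribution with at most $7n/8$ support points. It preserves all $r+3$ expectations, and
$$\|\mathbb E_{\nu'}v-\mathbb E_\nu v\|_\infty\le32R/n .$$

We stop when the support has size at most $L$. The support sizes at which a step is taken exceed $L$ and shrink by a factor of at least $8/7$ at each step. The total error is thus at most $(32R/L)\sum_{i\ge0}(7/8)^i=256R/L$. ∎

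We now prove Lemma 3. Let $v_T=(v_s)_{s\in T}$ and $t=L\epsilon$. Split $v_T(Y)$ into its coordinates of absolute value at most $t$ and the rest. Bound the first part by Jensen's inequality and the second by its $\ell_1$ norm. The hypothesis gives
$$\mathbb E\|v_T(Y)\|_2\le t\,(2^{-10}+2^{-20})\le2^{-9}L\epsilon .$$

The functions $v_s$ are bounded. We can therefore partition the range of $Y$, up to a null set, into finitely many cells of positive probability on which every $v_s$ varies by at most $\epsilon/8$. Let $C$ be the cell that contains $Y$, and let $\bar v_s(c)=\mathbb E[v_s(Y)\mid C=c]$.

Apply Lemma 5 to the distribution $p_C$ with $a=\bar v_A$ and $v=\bar v_T$. Jensen's inequality gives $R\le2^{-9}L\epsilon$. We obtain $p_C=\sum_i\pi_i\nu_i$, where each $\nu_i$ is supported on at most $L$ cells and
$$|\mathbb E_{\nu_i}\bar v_s|\le\epsilon/2\qquad\text{for all }s\in A\cup T .$$

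Given $Y$, draw an index $K=i$ with probability $\pi_i\nu_i(C)/p_C(C)$. The release $Z$ consists of $K$ and one point $Y_c$ from each cell $c$ in the support of $\nu_K$. Here $Y_C=Y$, and the other points are drawn independently from $p_{Y\mid C=c}$.

Given $K$, the cell $C$ has distribution $\nu_K$, and the joint distribution of the points does not depend on $C$. Hence $\mathbb P(Y=Y_c\mid Z)=\nu_K(c)$. By (1), for $s\in A\cup T$,
$$|d_Z(s,Z)-1|=\Big|\sum_c\nu_K(c)\,v_s(Y_c)\Big|\le\frac\epsilon2+\frac\epsilon8 .$$
This excludes a breach. ∎

## Appendix C: Proof of Theorem 1(b)

Let $m=2L$, $j=j(6\delta)$, $M=j+m+1\le k$ and $w=P_M$. Partition $[M]$ into its $m$ residue classes $B_1,\dots,B_m$ modulo $m$, and write $p(B_y)$ for the prior mass of $B_y$.

The largest element $i$ of any class is at least $j+2$. Each element of the class is at least as likely as each of the $m-1$ values that precede it. Therefore
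$$m\,p(B_y)\ge P_i>6\delta\qquad\text{for every }y .$$

Let $\mu(y)=p(B_y)/w$ and $\beta=\min\{\epsilon,2/3\}$. Then $1/3\le1-\beta<e^{-\epsilon}$. If $S\le M$, let $Y$ be the index of the class of $S$ with probability $\beta$. In all other cases, draw $Y$ afresh from $\mu$. Then $Y\sim\mu$ and
$$v_s(y)=\begin{cases}\beta/\mu(y)-\beta,&s\in B_y,\\-\beta,&s\in[M]\setminus B_y,\\0,&s>M.\end{cases}$$
By (2),
$$\begin{aligned}I_f(S;Y)&\le w\sum_y\mu(y)^2F\big(\epsilon/\mu(y)\big)+3wF(\epsilon)\\&\le wF(L\epsilon)\Big(\frac1L+\frac m{L^2}+\frac3L\Big)=\frac{6wF(L\epsilon)}L .\end{aligned}$$

Any list omits at least $L$ indices $y$. For $s$ in an omitted class, (1) gives $d_Z(s,Z)=1-\beta<e^{-\epsilon}$. Thus every output has a breach, which rules out strong IP. In addition,
$$\mathbb P(\text{breach}\mid Z)\ge(1-\beta)\,L\min_yp(B_y)>\delta .$$
The middle expression is a constant, so $(\epsilon,\delta)$-IP fails. ∎

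## Appendix D: Proof of Proposition 1

We have $D_f(p_Y\,\|\,p_{Y\mid S=s})=\mathbb E[F^*(v_s(Y))]$, where $F^*(u)$ equals $|u|$ for TV, $u-\log(1+u)$ for KL, and $u^2/(1+u)$ for $\chi^2$. In each case,
$$F^*(u)\ge G(u)/4\quad(u\ge-1),\qquad F^*(u)\le2G(u)\quad(u\ge-1/2).$$
For KL, this follows from $F^*(u)=u^2\int_0^1\frac t{1+tu}\,dt$. The function $G$ is even and satisfies (2).

For (a), these facts give
$$\sum_s\mathbb E\big[\psi\big(v_s(Y)/(L\epsilon)\big)\big]\le\frac{4k\eta}{G(L\epsilon)}\le2^{-20}.$$
Lemma 3 applies with $A=\emptyset$ and $T=[k]$.

For (b), partition $[k]$ into blocks with sizes in $[5L,10L)$, and let $\beta=\epsilon/2$. Let $Y$ be uniform on $[k]$. If $s$ and $y$ lie in the same block, of size $m$, put $v_s(y)=\beta(m\mathbf 1\{y=s\}-1)$. Otherwise put $v_s(y)=0$. All rows and columns sum to zero, so this defines a joint distribution with uniform marginals. For each $s$,
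$$\mathbb E[F^*(v_s(Y))]\le\frac2k\big(G(m\beta)+mG(\beta)\big)\le\frac4kG(5L\epsilon)\le\frac{100}kG(L\epsilon).$$

Given any $L$-list release $Z$, some value $s$ has $\mathbb P(Y=s\mid Z)\ge1/L$. Then $d_Z(s,Z)-1\ge\beta(m/L-1)\ge2\epsilon$, which is a breach. ∎

## Appendix E: Proof of the Lower Bounds in Theorem 2

The examples in this appendix and the next take $U=Y=X$, with $X$ uniform on a finite set. We specify them through functions $v_s\ge-1$ with $\mathbb E[v_s(X)]=0$ and $\sum_sp_sv_s(x)=0$. Such functions define a joint distribution $p_sp_X(x)(1+v_s(x))$ with the required marginals.

If an event $E$ has probability $1/n$ and $0<\beta\le1$, then
$$\mathbb E\big[F\big(\beta(n\mathbf 1_E-1)\big)\big]\le\frac{F(n\beta)}n+3F(\beta)\le\frac{4F(n\beta)}n .\tag{5}$$

We may assume that $N\ge4$, since otherwise the bounds are negative. Let $n=\lfloor N/4\rfloor\ge N/7$, $\beta=\epsilon/2$ and $Q=P_{2n}-P_n$. Let $X$ be uniform on $[n]$, and put
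$$v_s(x)=\begin{cases}\beta(n\mathbf 1\{x=s\}-1),&s\le n,\\\beta(P_n-np_x)/Q,&n<s\le2n,\\0,&s>2n.\end{cases}$$
Both centering conditions hold. Since $np_n\le Q\le np_{2n}$, the second line is at most $\beta$ in absolute value. By (5) and (2),
$$I_f(S;X)\le4p_nF(n\beta)+3QF(\beta)\le7p_NF(N\epsilon/8)\le\eta .$$

Let $Z$ be any sanitizer of $X$. For $s\le n$, (1) gives
$$d_Z(s,Z)-1=\beta\big(n\,\mathbb P(X=s\mid Z)-1\big).$$
At an output with no breach, the left-hand side is at most $2\epsilon$, so $\mathbb P(X=s\mid Z)\le5/n$ for all $s\le n$. Strong $(\epsilon,\delta)$-IP therefore implies $I(X;Z)\le\log5+\delta\log n$.

Since $I(U;Y)=\log n$, the loss is at least $(1-\delta)\log N-\log35$. Taking $\delta=0$ gives the bound for $\epsilon$-IP. ∎

## Appendix F: Proof of the Lower Bounds in Theorem 3

Let $X$ be uniform on $\{0,1\}^\ell$, and put $n=2^\ell$. A *probe* of depth $j\in[\ell]$, mass $q_j$ and strength $\beta_j\le1/2$ is a set of $q_jk$ private values, divided equally among the $2^j$ prefixes $u\in\{0,1\}^j$. A value $s$ assigned to $u$ has
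$$v_s(x)=\beta_j\big(2^j\mathbf 1\{x_{1:j}=u\}-1\big).$$
Different probes are disjoint, and all remaining values have $v_s=0$. Both centering conditions of Appendix E hold.

For a sanitizer $Z$ of $X$, define
$$g_j(u,z)=2^j\,\mathbb P(X_{1:j}=u\mid Z=z),\qquad h_j=\mathbb P\big(g_j(X_{1:j},Z)>5\big).$$
Note that $I(X;Z)=\mathbb E[\log g_\ell(X,Z)]$. Let $\rho_j$ be the probability that $S$ lies in the probe of depth $j$ and $(S,Z)$ is a breach. Under $(\epsilon,\delta)$-IP, $\sum_j\rho_j\le\delta$.

**Lemma 6.** If $\beta_j=\min\{1/2,\epsilon/\theta\}$ for some $\theta>0$, then $h_j\le2\theta+3\rho_j/q_j$.

*Proof.* We drop the index $j$ and write $\operatorname{av}$ for the uniform average over $u$. A value assigned to $u$ has $d_Z=1-\beta+\beta g$. Moreover,
$$\operatorname{av}g=1,\qquad h=\mathbb E\operatorname{av}[g\,\mathbf 1\{g>5\}],\qquad\rho=q\,\mathbb E\operatorname{av}[d_Z\,\mathbf 1\{\text{breach}\}].$$

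If $\beta=1/2$, then $g>5$ implies $d_Z>3$, which is a breach. Since $d_Z\ge g/2$, we get $\rho\ge qh/2$.

Otherwise $\beta=\epsilon/\theta$. Let $\gamma(Z)$ be the fraction of prefixes that give a breach. Since $d_Z\ge1/2$, we have $\rho\ge q\,\mathbb E[\gamma]/2$. At every other prefix, $\beta(1-g)\le1-e^{-\epsilon}\le\epsilon$, so $1-g\le\theta$. Hence
$$\operatorname{av}[g\,\mathbf 1\{g>5\}]\le\tfrac54\operatorname{av}(g-1)_+=\tfrac54\operatorname{av}(1-g)_+\le\tfrac54(\theta+\gamma).$$
Taking expectations proves the claim. ∎

*Proof of (b).* Let $N=N_\delta(\theta^3\eta/4)$. We may assume that $N\ge4$. Choose $n=2^\ell$ with $N/4<n\le N/2$.

Use a single probe of depth $\ell$ and strength $\min\{1/2,\epsilon/\theta\}$. Let its mass $q$ be the least multiple of $n/k$ that exceeds $\delta/\theta$. Then $q\le\delta/\theta+n/k\le1$, so the probe exists. By (5) and (2),
$$I_f(S;X)\le\frac{4q}nF(n\epsilon/\theta)\le\frac4{\theta^3}\Big(\frac\delta n+\frac1k\Big)F(n\epsilon)\le\eta .$$

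If $Z$ achieves $(\epsilon,\delta)$-IP, Lemma 6 gives $h_\ell\le5\theta$. Since $g_\ell\le n$, we obtain $I(X;Z)\le\log5+5\theta\log n$. The loss is at least $(1-5\theta)\log N-\log20$. ∎

*Proof of the lower bound in (c).* A single probe loses a constant fraction of $\log n$ in the argument above. To avoid this, we place a probe at every depth.

We may assume that $N_*\ge16$ and $\delta<1/6$. Choose $n=2^\ell$ with $N_*/16<n\le N_*/8$, and put $\delta_0=\min\{\delta,1/(2\ell)\}$. For $j\in[\ell]$, let
$$\theta_j=2^{-(\ell-j)/4},\qquad\beta_j=\min\{1/2,\epsilon/\theta_j\},$$
and let $q_j$ be the least multiple of $2^j/k$ that exceeds $\delta_0$. Then $\sum_jq_j\le1/2+2n/k\le1$, so the probes can be chosen disjoint. Their total leakage is
$$I_{\chi^2}(S;X)=\sum_jq_j\beta_j^2(2^j-1)\le\Big(\delta+\frac nk\Big)n\epsilon^2\sum_{i\ge0}2^{-i/2}\le4\Big(\frac\eta8+\frac\eta{64}\Big)\le\eta .$$

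Let $Z$ achieve $(\epsilon,\delta)$-IP. Since $\sum_j\theta_j<6.3$ and $\delta/\delta_0\le1+2\delta\ell$, Lemma 6 gives
$$\sum_jh_j\le2\sum_j\theta_j+\frac{3\delta}{\delta_0}\le16+6\delta\ell .$$

Fix a realization of $(X,Z)$, and let $D$ be the number of depths $j\in[\ell]$ with $g_j(X_{1:j},Z)>5$. Put $g_0=1$. At least one of the $D+1$ depths $\ell,\ell-1,\dots,\ell-D$ has $g_j\le5$. Because $g_\ell\le2^{\ell-j}g_j$, it follows that $g_\ell\le5\cdot2^D$. Finally, $\mathbb E[D]=\sum_jh_j$, so
$$I(X;Z)\le\log5+(16+6\delta\ell)\log2\le13+6\delta\log n .$$
The loss is at least $(1-6\delta)\log n-13\ge(1-6\delta)\log N_*-16$. ∎

## References

[1] C. X. Wang and W. P. Tay, "On the relationship between information-theoretic privacy metrics and probabilistic information privacy," arXiv:2301.08401, 2023.

[2] F. du Pin Calmon and N. Fawaz, "Privacy against statistical inference," in *Proc. Allerton Conf.*, 2012.

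[3] M. Sun, W. P. Tay, and X. He, "Toward information privacy for the Internet of Things: A nonparametric learning approach," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[4] S. Asoodeh, J. Liao, F. P. Calmon, O. Kosut, and L. Sankar, "Three variants of differential privacy: Lossless conversion and applications," arXiv:2008.06529, 2020.

[5] Y. Lin, E. Wang, Y.-A. Ma, and Y.-X. Wang, "Purifying approximate differential privacy with randomized post-processing," arXiv:2503.21071, 2025.

[6] M. Lopuhaä-Zwakenberg, H. Tong, and B. Škorić, "Data sanitisation protocols for the privacy funnel with differential privacy guarantees," arXiv:2008.13151, 2020.

[7] M. A. Zarrabian, N. Ding, and P. Sadeghi, "On the lift, related privacy measures, and applications to privacy-utility tradeoffs," arXiv:2303.01017, 2023.

[8] A. Zamani, M. A. Zarrabian, P. Sadeghi, and M. Skoglund, "On privacy mechanism design under a bounded $\alpha$-lift leakage constraint with $\chi^2$-utility," arXiv:2610.13685, 2026.

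[9] B. Rassouli and D. Gündüz, "On perfect privacy and maximal correlation," arXiv:1712.08500, 2017.

[10] A. Anshu, V. K. Devabathini, and R. Jain, "Quantum communication using coherent rejection sampling," *Phys. Rev. Lett.*, vol. 119, 120506, 2017.

[11] Y. Kawamoto and T. Murakami, "Local obfuscation mechanisms for hiding probability distributions," in *Proc. ESORICS*, 2019.

[12] J. Spencer, "Six standard deviations suffice," *Trans. Amer. Math. Soc.*, vol. 289, pp. 679–706, 1985.

[13] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *SIAM J. Comput.*, vol. 44, 2015. Theorem numbering follows arXiv:1203.5747.

[14] L. Lovász, J. Spencer, and K. Vesztergombi, "Discrepancy of set-systems and matrices," *European J. Combin.*, vol. 7, 1986.

[15] D. Dadush, A. Nikolov, K. Talwar, and N. Tomczak-Jaegermann, "Balancing vectors in any norm," in *Proc. IEEE FOCS*, 2018.

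[16] V. Reis and T. Rothvoss, "Approximate Carathéodory bounds via discrepancy theory," arXiv:2207.03614, 2022.

[17] S. R. Karingula and S. Lovett, "An elementary proof of the Komlós conjecture," arXiv:2609.20979, 2026.
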